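# Sharp Rates for Maximum Likelihood Density Deconvolution Using Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum approximate Bernstein likelihood estimator of a density on $[0,1]$ that is bounded away from zero and infinity, when the data carry additive errors with a known distribution. Guan (2021) stated the rate $n^{-1+5/k}\log n$ for its mean integrated squared error, assuming that the model of degree $m$ fits the density within $\chi^2$-divergence $O(m^{-k})$, $k>5$. For Laplace errors and $k\ge4$, we obtain $n^{-1+4/(k+4)}$ up to logarithms under the same approximation condition, and show that no estimator has a better exponent. For a class of ordinary smooth errors and Hölder densities, a penalized choice of degree attains the minimax rate, without logarithmic loss, for a squared error that downweights the endpoints. For normal errors, and generalized normal errors with an even exponent, the stated polynomial rate is impossible. In that case a data-driven degree attains the minimax rate $(\log\log n/\log n)^{2s}$ for every Hölder smoothness $s>0$.

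*Key words and phrases:* Bernstein polynomial model, boundary effect, deconvolution, maximum likelihood, minimax rate, model selection.

## 1. Introduction

A quantity such as blood pressure is usually recorded with error. We observe $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where all variables on the right are independent. The $X_j$ have an unknown density $f$ on $[0,1]$, and the $\varepsilon_j$ have a known density $g$.

If $f$ has smoothness $s$ and the characteristic function of the error decays like $|t|^{-\beta}$, the classical squared-error rate is $n^{-2s/(2s+2\beta+1)}$. For normal errors it is logarithmic (Fan (1991)). Meister (2007) showed that compact support improves the logarithmic rate to one of the form $(\log\log n/\log n)^{2s}$. Belomestny and Goldenshluger (2021) treated characteristic functions with zeros. These results concern inversion estimators. For mixture methods under Laplace errors, optimal rates up to logarithmic factors were obtained by Rousseau and Scricciolo (2023) in Wasserstein distance, and by Di Marzio et al. (2026) for a constrained normal mixture sieve.

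The closest work is Guan (2021), who proposed maximizing the likelihood over Bernstein polynomials with nonnegative coefficients. The estimate is a density, and at each degree it solves a concave maximization problem. His main theorem states that the mean integrated squared error (MISE) is $O(n^{-1+5/k}\log n)$ for positive unimodal error densities, including the generalized normal family.

We prove three theorems about this estimator.

1. For Laplace errors, we replace $5/k$ by $4/(k+4)$ and prove that this is optimal among all estimators. The exponent is determined by the endpoints of the interval.
2. For ordinary smooth errors, the estimator with a penalized degree is rate-minimax on Hölder classes when the endpoints are downweighted. A spline projection, tuned to the smoothness, removes the weight.
3. For normal errors, the published rate is false, but the estimator is adaptively rate-minimax on Hölder classes in the unweighted loss.

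The last two theorems together cover all generalized normal errors. The rates in them are known benchmarks, and our contribution is that Bernstein likelihood attains them. To our knowledge, both the exponent in the first theorem and its attainment are new.

Several ideas come from earlier work. Approximation with positive coefficients goes back to Lorentz (1963), and Güntürk and Li (2021) showed that the Bernstein basis has effective dimension about $\sqrt m$. Our likelihood inequality follows the sieve method of Birgé and Massart (1998). Moment matching is standard for normal mixtures (Ghosal and van der Vaart (2001); Wu and Yang (2020)). The proof of Theorem 1 adapts the weighted test functions of finite element theory (Nitsche (1977)) to the positivity constraint on the coefficients.

Section 2 states the results and Section 3 discusses their limits. The proofs are in the Appendix.

## 2. Main Results

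### 2.1 The model and the estimator

Let $B_{mi}(x)=\binom mi x^i(1-x)^{m-i}$. The Bernstein polynomial models
$$\mathcal B_m=\Big\{(m+1)\sum_{i=0}^m p_iB_{mi}:\ p_i\ge0,\ \sum_i p_i=1\Big\}$$
increase with $m$. Put
$$Kh(y)=\int_0^1h(x)g(y-x)\,dx,\qquad \ell(q)=\sum_{j=1}^n\log Kq(Y_j).$$
Let $\hat f_m$ be any measurable maximizer of $\ell$ on $\mathcal B_m$, with weights $\hat p_i$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, $h^*$ for the Fourier transform of $h$, and $\varphi(x)=\sqrt{x(1-x)}$.

### 2.2 Assumptions

Fix $0<b_0<1<b_1$.

**(C.1)** The class $\mathcal G_k$ consists of the continuous densities with $b_0\le f\le b_1$ such that, for each $m\ge1$, some $q\in\mathcal B_m$ satisfies $\int_0^1(q-f)^2/f\le b_1m^{-k}$.

**(C.2)** The class $\mathcal F_s$ consists of the densities $f\ge b_0$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $b_1$, the last being Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $b_1$.

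**(C.3)** The density $g$ is positive, bounded and continuous, and $|g^*(t)|\asymp|t|^{-\beta}$ as $|t|\to\infty$, where $\beta>1$. For some integer $r\ge\beta$ and some $R$, $g$ is $C^r$ outside $[-R,R]$ and
$$\int_{|y|>R+2}\ \max_{j\le r}\sup_{0\le x\le1}|g^{(j)}(y-x)|^2\,\frac{dy}{K1(y)}<\infty .$$

Condition (C.1) is Guan's approximation condition with uniform constants. By Lorentz (1963), or Lemma 4 below, $\mathcal F_s\subset\mathcal G_s$ once the constant $b_1$ of the second class is enlarged.

Condition (C.3) allows $g^*$ to have zeros. Consider the generalized normal density $g(y)\propto\exp(-|y/\sigma|^\gamma)$, $\gamma>0$. If $\gamma$ is not an even integer, $|t|^{\gamma+1}g^*(t)$ has a nonzero limit (Pólya (1923)), and $g^{(j)}/g$ grows at most polynomially. Thus (C.3) holds with $\beta=\gamma+1$. Laplace errors correspond to $\gamma=1$.

### 2.3 Asymptotic results

All statements are for large $n$. The constants $c,C>0$ do not depend on $n$ or on $f$ within its class.

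**Theorem 1.** *Let $g(y)=e^{-|y|/\sigma}/(2\sigma)$ and $k\ge4$.*

*(i) If $m\asymp n^{1/(k+4)}$, then*
$$\sup_{f\in\mathcal G_k}\mathbb E\|\hat f_m-f\|^2\le n^{-1+4/(k+4)}(\log n)^C .$$

*(ii) Every estimator has maximal MISE at least $cn^{-1+4/(k+4)}$ on $\mathcal G_k$.*

*(iii) For every nonrandom degree $m\ge1$,*
$$\sup_{f\in\mathcal F_k}\mathbb E\|\hat f_m-f\|^2\ge c\,n^{-1+4/(k+4)}(\log n)^{-k}.$$

By (iii), no nonrandom degree reaches the classical rate $n^{-2k/(2k+5)}$ on the Hölder class. The next theorem shows that the loss comes from the endpoints.

**Theorem 2.** *Assume (C.3). There is $\lambda_0=\lambda_0(g,b_0)$ with the following property. Fix $\lambda\ge\lambda_0$, and let $\hat m$ maximize $\ell(\hat f_m)-\lambda\sqrt{m\log n}$ over $1\le m\le n$. For every $s>0$, uniformly on $\mathcal F_s$,*
$$\mathbb E\|\varphi^\beta(\hat f_{\hat m}-f)\|^2\le Cn^{-2s/(2s+2\beta+1)},\tag{1}$$
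$$\mathbb E\|\hat f_{\hat m}-f\|^2\le Cn^{-1+(4\beta+1)/(2s+2\beta+1)}.\tag{2}$$
*Let $J_n=\lceil n^{1/(2s+2\beta+1)}\rceil$. Let $\tilde f$ be the orthogonal projection of $\hat f_{\hat m}$ onto the splines of a fixed degree at least $\max(s,\beta)$ with simple knots $i/J_n$. Then*
$$\mathbb E\|\tilde f-f\|^2\le Cn^{-2s/(2s+2\beta+1)}.\tag{3}$$
*The rates in (1) and (3) are minimax on $\mathcal F_s$.*

**Theorem 3.** *Let $g$ be generalized normal with $\gamma\in\{2,4,6,\dots\}$. Let $\hat m$ maximize $\ell(\hat f_m)-m\sqrt n$ over $1\le m\le\sqrt n$. For every $s>0$,*
$$\sup_{f\in\mathcal F_s}\mathbb E\|\hat f_{\hat m}-f\|^2\le C\Big(\frac{\log\log n}{\log n}\Big)^{2s},$$
*and this rate is minimax. Moreover, for any sequence of estimators $\check f_n$, some fixed $f\in\mathcal F_s$ satisfies*
$$\limsup_n\Pr\nolimits_f\{\|\check f_n-f\|>(\log n)^{-s}\}\ge1/4.\tag{4}$$

Each upper bound is proved for the integrated squared error itself, with probability $1-O(n^{-2})$. It therefore also holds almost surely for large $n$.

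## 3. Concluding Remarks

By (4), the polynomial rate in Guan (2021) cannot hold for normal errors. The proof of his Theorem 4 bounds the information matrix from below by minimizing the square of a linear form over the unit sphere. That minimum is zero; the stationary point used there is a maximizer.

We have not determined the power of $\log n$ in Theorem 1, or the exact unweighted exponent of $\hat f_m$ for ordinary smooth errors other than Laplace. In particular, we do not claim that (2) is sharp. Our results do not cover Guan's change-point rule for the degree, or densities with zeros.

## Appendix: Proofs

### Preliminaries

Let $\mathcal P_j$ be the real polynomials of degree at most $j$, $\Pi_j$ the orthogonal projection onto $\mathcal P_j$, and $E_j(v)$ the uniform distance from $v$ to $\mathcal P_j$. Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. For $v=\sum c_iB_{mi}$, put $|v|_m=\max|c_i|$.

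We use the following classical inequalities for $v\in\mathcal P_j$, $j\ge1$, $a\ge0$ (Szegő (1975); DeVore and Lorentz (1993)):
$$\begin{gathered}\|v\|_\infty\le(j+1)\|v\|,\qquad \|v'\|_\infty\le2j^2\|v\|_\infty,\qquad \|v'\|\le Cj^2\|v\|,\\ \|\varphi^{a+1}v'\|\le C_aj\|\varphi^av\|,\qquad \varphi L_j^2\le C.\end{gathered}\tag{S.1}$$

Write a complex number as $z=\sin^2(\zeta/2)$, with $\zeta=\theta\pm\mathrm i\eta$, $0\le\theta\le\pi$ and $\eta\ge0$. Then $z$ lies on the ellipse $|z|+|1-z|=\cosh\eta$, where $|v(z)|\le e^{j\eta}\|v\|_\infty$. By Achieser (1956, Chapter V), a function that is real on $[0,1]$, and analytic and bounded by one inside this ellipse, has $E_j\le(8/\pi)e^{-j\eta}$.

Let $\omega_j(\theta)=[\sin(j\theta/2)/\{j\sin(\theta/2)\}]^2$. This equals $\Omega_j(\sin^2(\theta/2))$ for some $\Omega_j\in\mathcal P_{j-1}$ with $\Omega_j(0)=1$ and $0\le\Omega_j(x)\le\min\{1,(j^2x)^{-1}\}$.

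**Lemma 1.** *(i) If $v\in\mathcal P_m$, then $E_j(v)\le C|v|_me^{-j^2/(2m)}$. If the coefficients of $v$ are nonnegative, $|v|_m$ may be replaced by $\|v\|_\infty$.*

*(ii) If $v\in\mathcal P_j$ and $j\le m/2$, then $|v|_m\le Ce^{2j^2/m}\|v\|_\infty$.*

*(iii) Suppose $b_0\le f\le b_1$, $\pi_j\in\mathcal P_j$ and $\|f-\pi_j\|_\infty\le Cj^{-a}$, where $a>0$. If $j=j(m)\to\infty$ and $e^{2j^2/m}=o(m^{a/2})$, the coefficients of $\pi_j$ in degree $m$ lie in $[b_0-o(1),b_1+o(1)]$.*

*Proof.* (i) On the ellipse,
$$|v(z)|\le\cosh^m\eta\ \sum_i|c_i|B_{mi}(|z|/\cosh\eta).$$
Use $\cosh\eta\le e^{\eta^2/2}$ and Achieser's bound with $\eta=j/m$.

(ii) We have $c_0=v(0)$ and $c_m=v(1)$. For $0<i<m$, let $x=i/m$ and $z_t=xe^{\mathrm it}/(1-x+xe^{\mathrm it})$. The parameter $\eta_t$ of $z_t$ satisfies
$$1/\cosh\eta_t=|1-x+xe^{\mathrm it}|,\qquad \tanh\eta_t=2\varphi(x)|\sin(t/2)|.$$
The $i$th Fourier coefficient of $(1-x+xe^{\mathrm it})^mv(z_t)$ is $c_iB_{mi}(x)$. By Stirling's formula,
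$$|c_i|\le C\sqrt m\,\varphi(x)\int_0^\pi|v(z_t)|\cosh^{-m}\eta_t\,dt.\tag{S.2}$$
For $0\le a\le1$ we have $a\eta-\log\cosh\eta\le a^2$, so $e^{j\eta}\cosh^{-m/2}\eta\le e^{2j^2/m}$. The remaining factor $\cosh^{-m/2}\eta_t$ is at most $\exp\{-m\varphi^2(x)t^2/\pi^2\}$. Integration gives (ii).

(iii) Telescope from a fixed degree $j_0$ to $j$, at most doubling the degree at each step. By (ii),
$$|\pi_j-\pi_{j_0}|_m\le Cj_0^{-a}+Cm^{-a/2}e^{2j^2/m}.$$
The coefficients of $\pi_{j_0}$ are $\pi_{j_0}(i/m)+O(1/m)$. Let $m\to\infty$, and then $j_0\to\infty$. ∎

**Effective degree.** Put $d_m=\sqrt{m\log n}$. Suppose $m\le n$, $v\in\mathcal P_{m+2}$ and $|v|_{m+2}\le n^C$. For any $A$, Lemma 1(i) and Markov's inequality give a polynomial of degree $J\le C_Ad_m$ within $n^{-A}$ of $v$ in $C^2[0,1]$. Inequalities for $\mathcal P_J$ thus apply to $v$, with additive errors smaller than any prescribed power of $1/n$. We say that $v$ has *effective degree* $J$, and omit these errors.

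Extend functions on $[0,1]$ by zero, let $\psi=Kf$, and define
$$\|h\|_{-a}^2=\int\frac{|h^*(t)|^2}{(1+t^2)^a}\,dt,\qquad Q(h,v)=\int\frac{Kh\,Kv}{\psi},$$
$$\chi^2(h)=Q(h,h),\qquad d_H^2(q)=\int(\sqrt{Kq}-\sqrt\psi)^2 .$$
Sobolev extension gives $|\langle h,\phi\rangle|\le C\|h\|_{-a}\|\phi\|_{H^a(0,1)}$.

**Lemma 2.** *(i) If $h\perp\mathcal P_j$, then $\|h\|_{-\beta}\le Cj^{-\beta}\|h\|$.*

*(ii) If $v\in\mathcal P_j$, then $\|v\|\le Cj^{2\beta}\|v\|_{-\beta}$ and $\|\varphi^\beta v\|\le Cj^\beta\|v\|_{-\beta}$.*

*(iii) Under (C.3) and $f\ge b_0$, we have $\chi(h)\asymp\|h\|_{-\beta}$, and $\chi(q-f)\le Cd_H(q)$ for $q\in\mathcal B_m$. The constants depend only on $g$ and $b_0$.*

*Proof.* (i) This is dual to $\|\phi-\Pi_j\phi\|\le Cj^{-\beta}\|\phi\|_{H^\beta(0,1)}$ (Canuto and Quarteroni (1982)).

(ii) Integration by parts and (S.1) give
$$\int_{|t|>R}|v^*|^2\le C(j^2/R+j^4/R^2)\|v\|^2.$$
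Taking $R$ to be a large multiple of $j^2$ proves the first inequality.

For the second, partition $[0,1]$ at the points $\sin^2\{i\pi/(2R)\}$, where now $R=Aj$ for a large integer $A$. On each cell $I$ except the two end cells, $\varphi\asymp R|I|$. For these cells, let $\phi_I$ be a fixed smooth compactly supported density rescaled to $I$. Poincaré's inequality gives
$$\|\varphi^\beta v\|^2\le CR^{2\beta}\sum_I|I|^{2\beta+1}\langle v,\phi_I\rangle^2+CR^{-2}\|\varphi^{\beta+1}v'\|^2+CR^{-2\beta}\|v\|^2.$$
The bound $\|\sum a_I\phi_I\|_{H^\beta}^2\le C\sum a_I^2|I|^{-2\beta-1}$ holds for integer orders because the supports are disjoint, and for other orders by interpolation. By duality, the sum above is at most $C\|v\|_{-\beta}^2$. The second term is absorbed by (S.1) when $A$ is large. The first inequality bounds the third term.

(iii) On $|y|\le R+2$, $K1$ is bounded below. Elsewhere, $|Kh(y)|\le C\|h\|_{-\beta}\|g(y-\cdot)\|_{H^r(0,1)}$. Plancherel's identity and (C.3) therefore give $\chi(h)\le C\|h\|_{-\beta}$.

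We also have $\|h\|^2_{-\beta}\le C\int(Kh)^2$. Otherwise, there are $h_j$ with $\|h_j\|_{-\beta}=1$ and $\int(Kh_j)^2\to0$. The entire functions $h_j^*$ are locally bounded. Every limit of a subsequence vanishes on a real neighborhood of zero, where $g^*\ne0$, and so vanishes identically. Thus bounded frequencies contribute $o(1)$ to $\|h_j\|_{-\beta}$. So do large frequencies, by (C.3), which is a contradiction.

Finally, $\int(Kh)^2\le\|g\|_\infty\chi^2(h)$ and $\int(Kq-\psi)^2\le4\|g\|_\infty d_H^2(q)$. ∎

Let $P$ be the law of $Y_1$ and $P_n$ the empirical measure.

**Lemma 3.** *Let $g>0$ and $b_0\le f\le b_1$. Let $f_*$ be a nonrandom density with $b_0/2\le f_*\le2b_1$, and put $e_n=n\chi^2(f_*-f)+\log^2n$. With probability $1-O(n^{-2})$, for all $m\le n$ and $q\in\mathcal B_m$,*
$$\ell(q)-\ell(f_*)\le-cnd_H^2(q)+Cm(d_m+\log n)+Ce_n.\tag{S.3}$$
*Under (C.3), for some $\lambda_0=\lambda_0(g,b_0)$, we also have*
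$$\ell(q)-\ell(f_*)\le-cn\chi^2(q-f)+\lambda_0d_m/2+Ce_n.\tag{S.4}$$

*Proof.* Put $r=K(q-f)/\psi$, so that $-1\le r\le(m+1)/b_0$. Then $\log(1+r)\le2\log(1+r/2)$ and $P\log(1+r/2)\le-d_H^2(q)/16$. The map $r\mapsto\log(1+r/2)$ is a contraction on this range and is bounded by $C\log n$.

By Lemma 1(i), each $r$ is uniformly within $1/n$ of a fixed linear space of dimension at most $Cd_m$. For $\delta\ge1/n$, symmetrization and contraction give
$$\mathbb E\sup_{\chi(q-f)\le\delta}|(P_n-P)\log(1+r/2)|\le C(\delta\sqrt{d_m/n}+1/n).$$
By Talagrand's inequality (Bousquet (2002)), outside probability $e^{-t}$ the supremum is at most twice its mean plus $C(\delta\sqrt{t/n}+t\log n/n)$. Take $t=5\log n$, and a union over $m\le n$ and dyadic $\delta\in[1/n,C\sqrt n]$. This gives
$$\ell(q)-\ell(f)\le-cnd_H^2(q)+C\chi(q-f)\sqrt{n(d_m+\log n)}+C\log^2n.$$

The variable $\log(\psi/Kf_*)$ is bounded, with mean and variance at most $C\chi^2(f_*-f)$. Bernstein's inequality gives $\ell(f)-\ell(f_*)\le Ce_n$ outside probability $n^{-2}$. Now apply Young's inequality, using $\chi^2(q-f)\le Cm\,d_H^2(q)$ for (S.3) and Lemma 2(iii) for (S.4). ∎

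Since $\|q\|^2\le m+1$ on $\mathcal B_m$, exceptional events of probability $O(n^{-2})$ contribute only $O(1/n)$ to our MISE upper bounds.

**Perturbations.** Let $\phi$ be a derivative of positive order of a nonzero function in $C_c^\infty(0,1)$. Under (C.3), take the order to be at least $\beta$. For small $c_0$ and $\vartheta\in[-1,1]^j$, the functions
$$h_\vartheta(x)=c_0j^{-s}\sum_{i=0}^{j-1}\vartheta_i\,\phi\{2j(x-1/4)-i\}\tag{S.5}$$
satisfy $1+h_\vartheta\in\mathcal F_s$. If $j=2(J+1)$, an extreme point of $\{\vartheta\in[-1,1]^j:h_\vartheta\perp\mathcal P_J\}$ has at least $J+1$ coordinates equal to $\pm1$. Hence there is $h^{[J]}$ with
$$1+h^{[J]}\in\mathcal F_s,\qquad h^{[J]}\perp\mathcal P_J,\qquad\|h^{[J]}\|\asymp J^{-s}.\tag{S.6}$$

### Proof of Theorem 1

*Proof.* For Laplace errors, $U=Kh$ is the unique solution on $[0,1]$ of
$$U-\sigma^2U''=h,\qquad\sigma U'(0)=U(0),\qquad\sigma U'(1)=-U(1),\tag{S.7}$$
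and continues exponentially outside. Thus $t_v=Kv/\psi$ is constant on each of $(-\infty,0]$ and $[1,\infty)$, and
$$Q(h,v)=\int_0^1\frac{Kh\,Kv}\psi+\sigma\sum_{y\in\{0,1\}}\frac{Kh(y)Kv(y)}{\psi(y)}.$$
The functions $\psi,\psi',\psi''$ and $1/\psi$ are bounded on $[0,1]$.

Let $h=\hat f_m-f$ and $r=t_h$, so that $e^{-1/\sigma}\le1+r\le e^{1/\sigma}$. Define the score $S(v)=P_n(Kv/K\hat f_m)-\int v$. Optimality gives
$$S(\hat f_m)=0,\qquad S(B_{mi})\le0,\qquad S(B_{mi})=0\ \text{ if }\hat p_i>0.\tag{S.8}$$
With $Z(v)=(P_n-P)t_v$, we have the identity
$$S(v)=Z(v)-Q(h,v)+R(v),\qquad R(v)=P\frac{t_vr^2}{1+r}-(P_n-P)\frac{t_vr}{1+r}.\tag{S.9}$$

Let $\kappa_n$ be the Kolmogorov distance between $P_n$ and $P$. For continuous $\phi$, $|(P_n-P)\phi|$ is at most $\kappa_n$ times the total variation of $\phi$. Also $\|t_v\|_\infty+\|t_v'\|\le C\|v\|_{-1}$. Therefore
$$\begin{gathered}|Z(v)|\le C\kappa_n\|v\|_{-1},\qquad \|v\|_{-1}^2\le C\chi(v)\|v\|,\\ |R(v)|\le C\chi(v)\chi(h)\|h\|_{-1}+C\kappa_n\{\|v\|_{-1}\chi(h)+\chi(v)\|h\|_{-1}\}.\end{gathered}\tag{S.10}$$
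Write $\nu=n^{-1/2}$.

**Part (i).** Let $a\preceq b$ mean $a\le(\log n)^Cb$. Put $N=\lfloor\sqrt m\rfloor$, and let $J\asymp d_m$ be the effective degree. Then
$$J^2\preceq m,\qquad m^{-k/2}\asymp m^2\nu,\qquad m^4\nu\le C.$$
All bounds below hold with probability $1-O(n^{-2})$. In particular, $\kappa_n\preceq\nu$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

*Step 1: Preliminary bounds.* Apply (C.1) and Lemma 1(i) at a degree equal to a small multiple of $j^2/\log j$. This gives $\|f-\Pi_jf\|\le Cj^{-k}(\log j)^{k/2}$. By (S.1) and dyadic summation, $\|f-\Pi_jf\|_\infty\le Cj^{-2}$. Lemma 1(iii) shows that $f_*=\Pi_Nf$ belongs to $\mathcal B_m$, with coefficients in $[b_0-o(1),b_1+o(1)]$.

Let $e=f_*-f$ and $u=\hat f_m-f_*$, so that $h=u+e$. Lemma 2 and (S.4) give, in turn,
$$\|e\|\preceq m^2\nu,\qquad\chi(e)+\chi(h)+\chi(u)\preceq m\nu,\qquad\|u\|+\|h\|\preceq m^3\nu.$$
Hence $\|u\|_{-1}+\|h\|_{-1}\preceq m^2\nu$ and $\|u\|_\infty\preceq m^{7/2}\nu$. In particular, $\|u\|_\infty\to0$.

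If $v$ has effective degree $J$, then $\|v\|_{-1}\preceq m\chi(v)$. By (S.10),
$$|R(v)|\preceq m^3\nu^2\chi(v)\preceq\nu\chi(v).\tag{S.11}$$
By (S.8) and (S.9), $(b_0/2)\sum_i|S(B_{mi})|\le S(u)\preceq m^2\nu^2$. Lemma 1(ii) then gives
$$|S(v)|\preceq m^2\nu^2\|v\|_\infty,\qquad v\in\mathcal P_N.\tag{S.12}$$

*Step 2: Endpoint values of $U=Kh$.* Let $V=(1-x)^2(1+ax)\Omega^2_{\lfloor N/8\rfloor}$, with $a=O(N^2)$ chosen so that $\sigma V'(0)=1$. Then $\|V\|_\infty\le C$ and $\|V\|\le C/N$. For $v=V-\sigma^2V''$, we have $Kv=V$ on $[0,1]$, $\chi(v)\le C$ and $\|v\|_\infty\le Cm^2$.

Hoeffding's inequality gives $|Z(v)|\preceq\nu$. By (S.9), (S.11) and (S.12),
$$\Big|\int_0^1UV/\psi+\sigma U(0)/\psi(0)\Big|\preceq\nu.$$
Since $\|U\|\preceq m\nu$, this and its reflection give
$$|U(0)|+|U(1)|\preceq\sqrt m\,\nu.\tag{S.13}$$

*Step 3: Two integrations.* Let $I^2$ denote double integration from zero. We have $(\varphi^4L_j'')''=\mu_jL_j$, where $\mu_j=(j-1)j(j+1)(j+2)$. Thus $I^2L_j=\varphi^4L_j''/\mu_j$ for $j\ge2$, and integration by parts gives
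$$\|I^2a/\varphi^2\|^2=\sum_{j\ge2}\langle a,L_j\rangle^2/\mu_j,\qquad a\perp\mathcal P_1.\tag{S.14}$$

Since $h-U=-\sigma^2U''$, integration by parts with (S.7) and (S.13) gives $\|\Pi_1(h-U)\|_\infty\preceq\sqrt m\,\nu$. Put
$$z=\Pi_NU+\Pi_1(h-U),\qquad F=I^2(u-z).$$
Then $\|z\|\preceq m\nu$, and $|z|_m\to0$ by (S.1) and Lemma 1(ii). As $u-z\perp\mathcal P_1$, both $F$ and $F'$ vanish at both endpoints. Integrating (S.7) twice gives
$$-\sigma^2U=F+I^2e_1+\pi,\qquad e_1=e-(U-\Pi_NU),$$
where $\pi$ is a cubic with $\|\pi\|_\infty\preceq\sqrt m\,\nu$. Here $e_1\perp\mathcal P_N$ and $\|e_1\|\preceq m^2\nu$.

Let $M=m+2$, $\Lambda=\log^2n$ and $W(x)=Mx+\Lambda$. We have $\|1/W\|\le M^{-1/2}$ and $W\ge M\varphi^2$. Hence (S.14) yields
$$\|(\sigma^2U+F)/W\|\preceq\nu.\tag{S.15}$$

*Step 4: An admissible direction.* Write
$$F=\sum_{j=0}^M\frac{D_jB_{Mj}}{M(M-1)},\qquad G=\sum_{j=0}^M\frac{w_jD_jB_{Mj}}{M(M-1)},\qquad w_j=(j+\Lambda)^{-2}.$$
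Then $G$ and $G'$ also vanish at both endpoints. We claim that $S(G'')\ge0$.

The coefficients of $F''=u-z$ in degree $m$ are $c_i=D_{i+2}-2D_{i+1}+D_i$. They satisfy $c_i\ge-A$, where $A=2b_1$, and $c_i\le-b_0/2$ whenever $\hat p_i=0$. Also $\delta=\|F''\|_\infty\to0$. We first prove
$$\Big|\sum_{i<j}c_i\Big|\le C(\delta j+j^{2/3}),\qquad 0\le j\le m+1.\tag{S.16}$$

The sums $\Sigma_j=\sum_{i<j}(c_i+A)$ are nondecreasing. Let $\xi_y$ be binomial with $m+1$ trials and mean $y$. Then
$$\mathbb E\Sigma_{\xi_y}=(m+1)\int_0^{y/(m+1)}(A+F'')\in[(A-\delta)y,(A+\delta)y].$$
For $j\ge1$ and $y=\min(j+2j^{2/3},m+1)$, Chebyshev's inequality gives $\Pr(\xi_y\ge j)\ge1-\frac34j^{-1/3}$. Hence, for a suitable $C$,
$$\Gamma_j:=(A+\delta)j+Cj^{2/3}-\Sigma_j\ge0\quad\text{for all }j.$$
By Jensen's inequality, $\mathbb E\Gamma_{\xi_j}\le2\delta j+Cj^{2/3}$. Since $j$ is a median of $\xi_j$, we have $\Pr(j-2\sqrt j\le\xi_j\le j)\ge1/4$. Some $l$ in this range therefore has $\Gamma_l\le8\delta j+4Cj^{2/3}$. As $\Sigma_j\ge\Sigma_l$, (S.16) follows.

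Now $D_0=0$ and $D_{j+1}-D_j=\sum_{i<j}c_i$. Since $\delta\to0$ and $\Lambda\to\infty$, we obtain $D_{j+1}-D_j=o(j+\Lambda)$ and $D_j=o\{(j+\Lambda)^2\}$, uniformly in $j$. The $i$th coefficient of $G''$ is
$$w_{i+1}c_i+(w_{i+2}-w_{i+1})(D_{i+2}-D_i)+(w_{i+2}-2w_{i+1}+w_i)D_i=w_{i+1}\{c_i+o(1)\}.$$
It is negative whenever $\hat p_i=0$, so (S.8) proves the claim.

The bound on $D_j$ also shows that $F$, $F/x$ and $G$, and the polynomial $H$ below, have effective degree $J$.

*Step 5: The weighted score inequality.* Let $v=\sigma^2G''-\Pi_NG$ and $G_1=G-\Pi_NG$. By (S.7), $Kv=-G+KG_1$ on $\mathbb R$, with $G$ extended by zero. By Lemma 2, $\chi(G_1)\le C\|G\|/m$. Step 1 and (S.10) give
$$|Q(h,G_1)|+|Z(G_1)|+|R(v)|+|S(\Pi_NG)|\preceq\nu\|G\|.$$
Inserting $v$ in (S.9), and using Step 4 and (S.15), we get
$$\int_0^1FG/\psi\preceq\nu\|WG\|+|(P_n-P)(G/\psi)|.$$

To bound the last term, let $Z_j=(P_n-P)\{1_{[0,1]}L_j/(W\psi)\}$ for $j\le J+1$. The summands are bounded by $C\sqrt J$. By (S.1), their variances are at most $C\int_0^1\varphi^{-1}W^{-2}\le Cm^{-1/2}$. Bernstein's inequality gives $\max_j|Z_j|\preceq m^{-1/4}\nu$, so $\sum_jZ_j^2\preceq\nu^2$. Expanding $WG$ in Legendre polynomials and applying the Cauchy–Schwarz inequality, we conclude that
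$$\int_0^1FG/\psi\preceq\nu\|WG\|.\tag{S.17}$$

*Step 6: Coercivity.* Let $T=\varphi^2\,d/dx$. The identity $TB_{Mj}=(j-Mx)B_{Mj}$ shows that $W+T$ multiplies the $j$th coefficient by $j+\Lambda$. Thus $F=(W+T)H$, where $H=(W+T)G$. Integration by parts gives
$$\int_0^1\frac{FG}\psi=\int_0^1\frac{(WG)^2-(TG)^2}\psi-\int_0^1HG\,(\varphi^2/\psi)'.$$
Since $\varphi\le W/\sqrt{M\Lambda}$, (S.1) gives
$$\|TG\|\le CJ(M\Lambda)^{-1/2}\|WG\|=o(\|WG\|).$$
Also $\|G\|\le\|WG\|/\Lambda$. Hence $\int_0^1FG/\psi\ge c\|WG\|^2$, and (S.17) gives $\|WG\|+\|H\|\preceq\nu$. Applying (S.1) once more,
$$\|F/W\|\le\|H\|+(M\Lambda)^{-1/2}\|\varphi H'\|\preceq\nu.$$

By the first inequality in (S.1), the interval $[0,c/J^2]$ carries at most half of $\|F/x\|^2$. Outside it, $W/x\preceq m$. Hence $\|F/x\|\preceq m\nu$.

The polynomial $F$ is determined by $F''$ and its double zero at either endpoint. The reflected argument therefore gives $\|F/(1-x)\|\preceq m\nu$, and so $\|F/\varphi^2\|\preceq m\nu$. By (S.14), $\|F''\|\le CJ^2\|F/\varphi^2\|\preceq m^2\nu$. Since $h=F''+z+e$, we obtain $\|h\|^2\preceq m^4/n$. This proves (i).

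**Part (ii).** Now let $N=\lfloor n^{1/(2k+8)}\rfloor$, and define $Q$ and $\chi$ at $f=1$. Put $\Phi=\varphi^8\Omega^5_{\lfloor N/8\rfloor}\in\mathcal P_N$. Then $\|\Phi\|\le CN^{-9}$. By Markov's inequality, $\Phi(N^{-2})\ge cN^{-8}$. Since $|\Phi(x)|\le x^{3/2}\|\Phi''\|$, it follows that $\|\Phi''\|\ge cN^{-5}$.

By (S.7), $K(\Phi''-\sigma^2\Phi^{(4)})=\Phi''$. Let $v$ be the multiple of $\Phi''-\sigma^2\Phi^{(4)}$ with $\chi(v)=1$. Then $\int v=0$. For every $a\in L^2[0,1]$, two integrations by parts give
$$|Q(a,v)|\le C\frac{\|\Phi\|\,\|(Ka/\psi)''\|}{\|\Phi''\|}\le CN^{-4}\|a\|.\tag{S.18}$$
Taking $a=v$ and using Lemma 2, we obtain
$$\|v\|\asymp N^4,\qquad\|v\|_\infty\le CN^5,\qquad\|v\|_{-1}\le CN^2.$$

Let $f_1=1+c_0\nu v$ with $c_0$ small. For $m\ge N^2$, Lemma 1(ii) gives $f_1\in\mathcal B_m$. For $m<N^2$, the uniform density meets the requirement in (C.1), because $\|f_1-1\|^2\asymp c_0^2N^{-2k}$. Thus $f_1\in\mathcal G_k$. Since $n\chi^2(f_1-1)=c_0^2$, Le Cam's two-point bound proves (ii).

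**Part (iii).** If $m\le N^2$, each member of $\mathcal B_m$ is within $1/n$ of $\mathcal P_J$ for some $J\asymp N\sqrt{\log n}$. By (S.6), its distance from $1+h^{[J]}\in\mathcal F_k$ is at least $cJ^{-k}$, as required.

If $m>N^2$, take $f=1$ and $v$ as in (ii). Since $\|t_v\|_\infty=o(\sqrt n)$, the variable $Z(v)/\nu$ is asymptotically standard normal. With probability at least $1/4$, we therefore have $|Z(v)|\ge\nu/2$ and $\kappa_n\le2\nu$.

On this event, suppose that $\|h\|\le\epsilon N^4\nu$, where $\epsilon\le1$. We have $S(h)=P_n\{r/(1+r)\}$ and $Pr=0$. By (S.8),
$$\sum_i|S(B_{mi})|+c\chi^2(h)\le(P_n-P)\frac r{1+r}\le C\nu\{\chi(h)\|h\|\}^{1/2}.$$
Consequently,
$$\chi(h)\le CN^{4/3}\nu,\qquad\|h\|_{-1}\le CN^{8/3}\nu,\qquad\sum_i|S(B_{mi})|\le CN^{8/3}\nu^2.$$
Lemma 1(ii) and (S.10) give $|S(v)|+|R(v)|\le CN^{23/3}\nu^2$. This is $o(\nu)$, because $N^8\nu\le1$. By (S.9), $|Q(h,v)|\ge\nu/4$, which contradicts (S.18) for small $\epsilon$. Hence $\mathbb E\|h\|^2\ge cN^8/n$. ∎

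### Proof of Theorem 2

The remaining proofs use a member of $\mathcal B_m$ that reproduces many moments of $f$. For Theorem 3, it matters that the exponent $N_m^2/(2m)$ below matches the one in Lemma 1(i).

**Lemma 4.** *For a sufficiently small $\epsilon_0>0$, let*
$$N_m=\big\lfloor[2m\log\{\epsilon_0(m\log m)^{s/2}\}]^{1/2}\big\rfloor,$$
*so that $N_m\sim\sqrt{sm\log m}$ and $e^{-N_m^2/(2m)}\asymp N_m^{-s}$. For large $m$ and every $f\in\mathcal F_s$, there is $f_m\in\mathcal B_m$ with coefficients in $[b_0/2,2b_1]$ such that*
$$f_m-f\perp\mathcal P_{N_m},\qquad\|f_m-f\|\le CN_m^{-s}.$$

*Proof.* Write $N=N_m$, $\Delta=\lfloor m/N\rfloor$ and $a=\min(s,1/2)$. Until $\epsilon_0$ is chosen, constants do not depend on it, although the threshold for $m$ may.

Timan's theorem (DeVore and Lorentz (1993), Chapter 8) provides $\pi_j\in\mathcal P_j$ with $|f-\pi_j|\le C(\varphi/j+j^{-2})^s$. Let $\pi=\pi_{\lfloor N/4\rfloor}$ and $e=f-\pi$. By Lemma 1(iii), the coefficients of $\pi$ lie in $[b_0-o(1),b_1+o(1)]$. For $y=\sin^2(\alpha/2)$, $0\le\alpha\le\pi$, we have $|e(y)|\le CN^{-s}(\sin\alpha+1/\Delta)^a$.

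Define
$$\rho(z,y)=\frac{\omega_\Delta(\zeta-\alpha)+\omega_\Delta(\zeta+\alpha)}{1+\omega_\Delta(2\alpha)},\qquad v(z)=\sum_{j\le N+\Delta}L_j(z)\int_0^1L_j(y)\rho(z,y)e(y)\,dy.$$
Here $\rho(\cdot,y)\in\mathcal P_\Delta$ and $\rho(y,y)=1$. The reproducing property of the Legendre kernel gives $v-e\perp\mathcal P_N$. Also $v\in\mathcal P_{N+2\Delta}\subset\mathcal P_m$. We show that $|v|_m\le C\epsilon_0+o(1)$.

We have $|\rho(z,y)|\le Ce^{\Delta\eta}(1+\Delta|\theta-\alpha|)^{-2}$. Therefore
$$\int_0^1|\rho(z,y)e(y)|^2dy\le CN^{-2s}e^{2\Delta\eta}\Delta^{-1}(\sin\theta+1/\Delta)^{1+2a}.$$
The trigonometric polynomial $L_j^2(z)\sin\zeta$ has degree $2j+1$ and is bounded for real $\zeta$, by (S.1). Hence $|L_j(z)|^2\le Ce^{(2j+1)\eta}/|\sin\zeta|$.

For $\eta\ge\eta_1:=1/(4\Delta)$, we have $|\sin\zeta|\ge c(\sin\theta+1/\Delta)$ and $(1-e^{-2\eta})^{-1}\le C\Delta$. With $N_1=N+3\Delta$, the Cauchy–Schwarz and Bessel inequalities give
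$$|v(z)|\le CN^{-s}e^{N_1\eta}(\sin\theta+1/\Delta)^a,\qquad\eta\ge\eta_1.$$
For $\eta\le\eta_1$, the maximum principle then gives $|v(z)|\le CN^{-s}e^{N^2/(4m)}=o(1)$. Thus the two end coefficients of $v$ are $o(1)$, as is the part of (S.2) with $\eta_t\le\eta_1$.

For the other part, put $\tau=\tanh\eta$ and $\tau_0=N_1/m$. Then
$$e^{N_1\eta}\cosh^{-m}\eta=(1+\tau)^{(m+N_1)/2}(1-\tau)^{(m-N_1)/2}\le Ce^{N^2/(2m)}e^{-m(\tau-\tau_0)^2/16}.$$
Indeed, the logarithm has second derivative at most $-m/8$, and its maximum, attained at $\tau_0$, is $N^2/(2m)+O(1)$. Since $N^{-s}e^{N^2/(2m)}\le C\epsilon_0$, it remains to bound
$$\sqrt m\,\varphi\int_0^\pi e^{-m\{2\varphi\sin(t/2)-\tau_0\}^2/16}(\sin\theta_t+1/\Delta)^a\,dt,\qquad\varphi=\varphi(i/m).$$

If $\varphi\ge\tau_0$, the range $t\le\pi/2$ contributes $O(1)$ after the substitution $\tau=2\varphi\sin(t/2)$. The other range contributes at most $C\sqrt m\,\varphi e^{-cm\varphi^2}\le C$.

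If $\varphi<\tau_0$, then $\sin\theta_t\le|\sin\zeta_t|=2\varphi\cosh\eta_t\le C\tau_0$. The expression is then at most $C\sqrt m\,\tau_0^{1+a}=o(1)$.

Thus $|v|_m\le b_0/4$ when $\epsilon_0$ is small, and $f_m=\pi+v$ has the required coefficients and moments. In particular, it integrates to one. Finally, $\|f_m-f\|\le E_N(f_m)+E_N(f)\le CN^{-s}$, by Lemma 1(i). ∎

*Proof of Theorem 2.* Let $m_*=\lceil J_n^2/\log n\rceil$, so that $N_{m_*}\asymp d_{m_*}\asymp J_n$. Lemmas 2 and 4 give $n\chi^2(f_{m_*}-f)\le CnJ_n^{-2s-2\beta}\le CJ_n$. By the definition of $\hat m$ and (S.4), with probability $1-O(n^{-2})$,
$$cn\chi^2(\hat f_{\hat m}-f)+\lambda d_{\hat m}/2\le CJ_n.$$
Hence $u=\hat f_{\hat m}-f_{m_*}$ has effective degree at most $CJ_n$, and
$$\|u\|_{-\beta}+\|\hat f_{\hat m}-f\|_{-\beta}\le CJ_n^{-s-\beta}.$$
Lemma 2(ii) gives $\|\varphi^\beta u\|\le CJ_n^{-s}$ and $\|u\|\le CJ_n^{\beta-s}$. Since $\|f_{m_*}-f\|\le CJ_n^{-s}$, this proves (1) and (2).

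Every spline $v$ in the stated space satisfies $\|v\|_{H^\beta(0,1)}\le CJ_n^\beta\|v\|$, and $f$ is within $CJ_n^{-s}$ of that space (DeVore and Lorentz (1993)). By duality,
$$\|\tilde f-f\|\le CJ_n^\beta\|\hat f_{\hat m}-f\|_{-\beta}+CJ_n^{-s},$$
which proves (3).

For the lower bound, use (S.5) with $j=J_n$ and $\vartheta\in\{-1,1\}^j$. By Lemma 2(iii) and scaling, neighboring vertices have $\chi^2\le Cc_0^2J_n^{-2s-2\beta-1}\le Cc_0^2/n$. Assouad's lemma gives the lower bound $cJ_n^{-2s}$ for the squared error on $[1/4,3/4]$, and hence for both losses. ∎

### Proof of Theorem 3

*Proof. Step 1: Matching moments.* The density $g$ is entire. For real $y$ and $|z|=R\ge2$, Young's inequality gives
$$|g(y-z)|\le Ce^{-\frac34(y/\sigma)^\gamma+CR^\gamma},\qquad\psi(y)\ge ce^{-\frac54(y/\sigma)^\gamma}.$$
Suppose $h\perp\mathcal P_j$ and $\int|h|\le2$. In $Kh(y)$, subtract from $g(y-x)$ its Taylor polynomial of degree $j$ in $x$. Cauchy's estimate with $R=j^{1/\gamma}$ gives, for large $j$,
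$$\chi(h)\le\epsilon_j:=C_1^{\,j}j^{-j/\gamma}.\tag{S.19}$$

*Step 2: The selected degree.* Let $N$ be the least positive integer with $\epsilon_N^2\le n^{-1/2}/\log n$. Then $N\asymp\log n/\log\log n$. The sequence $N_m$ eventually increases in steps of at most one, so $N=N_{m_*}$ for some $m_*\le\log^2n$.

Write $\hat f=\hat f_{\hat m}$ and $h=\hat f-f$. By (S.3), Lemma 4 and (S.19), with probability $1-O(n^{-2})$,
$$cnd_H^2(\hat f)+(\hat m-m_*)\sqrt n\le C(\hat m\,n^{1/4}\log n+\sqrt n/\log n).$$
If $\hat m>m_*$, then $\hat m-m_*\ge\hat m/(m_*+1)\ge1$, and this inequality fails for large $n$. Hence $\hat f\in\mathcal B_{m_*}$ and $d_H^2(\hat f)\le Cm_*n^{-1/2}$. By the minimality of $N$,
$$\chi(h)\le Cm_*n^{-1/4}\le Cm_*\epsilon_{N-1}\sqrt{\log n}\le C^NN^{-N/\gamma}.$$

*Step 3: Recovering moments.* Let $t_0=N^{1-1/\gamma}$. For real $|t|\le t_0$, we have $\int e^{ty}g(y)dy\ge1$ and $\int e^{2ty}\psi(y)dy\le C^N$. The Cauchy–Schwarz inequality gives
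$$\Big|\int_0^1e^{tx}h(x)\,dx\Big|\le\Big|\int e^{ty}Kh(y)\,dy\Big|\le C^NN^{-N/\gamma}.$$
The Taylor polynomial of degree $N$ of the integral on the left obeys a bound of the same form, since the remainder is at most $2e^{t_0}t_0^{N+1}/(N+1)!$. The monomial coefficients of a polynomial of degree $N$ are at most $C^N$ times its supremum on $[-1,1]$. Therefore
$$\Big|\int_0^1x^jh(x)\,dx\Big|\le C^NN^{-N/\gamma}\frac{j!}{t_0^j}\le C^NN^{-(N-j)/\gamma},\qquad j\le N.$$
The monomial coefficients of $L_j$ are also at most $C^N$. For a large constant $A$ and $N'=N-\lceil AN/\log N\rceil$, it follows that
$$|\langle h,L_j\rangle|\le e^{-N},\qquad j\le N'.\tag{S.20}$$

*Step 4: The remaining coefficients.* By Gronwall's theorem (Szegő (1975), Chapter 9), the Cesàro means $\sigma_j=(j+1)^{-1}\sum_{i\le j}\Pi_i$ are uniformly bounded operators on $C[0,1]$. For $l=\lfloor N'/2\rfloor$, the operator $2\sigma_{2l-1}-\sigma_{l-1}$ reproduces $\mathcal P_l$ and involves only the coefficients in (S.20). By the second assertion of Lemma 1(i),
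$$\|h\|_\infty\le o(1)+CE_l(h)\le o(1)+o(1)\|\hat f\|_\infty.$$
Thus $\|\hat f\|_\infty\le C$.

Since $N^2/m_*\asymp\log N$, we have $N'^2/(2m_*)\ge N^2/(2m_*)-C$. Using (S.20) and Lemma 1(i) again,
$$\|h\|\le\sqrt N\,e^{-N}+E_{N'}(f)+Ce^{-N'^2/(2m_*)}\le CN^{-s}.$$
This proves the upper bound.

*Step 5: Lower bounds.* Take $J=\lceil\gamma\log n/\log\log n\rceil$ in (S.6). By (S.19), $n\chi^2(h^{[J]})\to0$, uniformly over the underlying density. Le Cam's bound for the pair $1$ and $1+h^{[J]}$ gives the minimax lower bound $cJ^{-2s}$.

Suppose that (4) fails for every $f$. The compact convex set $\mathcal F_s\subset L^2[0,1]$ is then the union over $i$ of the sets
$$\big\{f\in\mathcal F_s:\ \Pr\nolimits_f(\|\check f_n-f\|>(\log n)^{-s})\le1/4\ \text{ for all }n\ge i\big\}.$$
These are closed, by Fatou's lemma and the continuity of the sample law in total variation. By Baire's theorem, one of them contains $(1-\epsilon)f_0+\epsilon\mathcal F_s$ for some $f_0\in\mathcal F_s$ and $\epsilon>0$.

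That set contains two densities which differ by $\epsilon h^{[J]}$. For large $n$, they are more than $2(\log n)^{-s}$ apart, while the total variation distance between their sample laws tends to zero. Their two error probabilities therefore sum to at least $1-o(1)$, which is a contradiction. ∎
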